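# Exact Stable Koopman Models without Koopman Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which smooth discrete-time systems are reproduced exactly, for all time, by a stable Koopman model, consisting of an encoder, a Schur stable linear system of order $N$, and a decoder. Existing converse theorems seek a Koopman-invariant encoder, although the model does not require one. We prove that a $C^\infty$ map of $\mathbb R^n$ has an exact $C^\infty$ model if and only if it has a globally attracting equilibrium with a Schur stable Jacobian. This covers all smooth contracting systems, without invertibility or nonresonance assumptions. If such a map is a diffeomorphism, then $N=n+2$ suffices globally, and this bound is optimal for $n\ge3$. In general, if the Jacobian at the equilibrium has $k$ nonzero eigenvalues, the worst-case order on compact sets is exactly $n+k$, and $n+k+1$ suffices globally. For diffeomorphisms for which this Jacobian is diagonalizable with positive eigenvalues, a factorization test decides whether the least order is $n$, $n+1$ or $n+2$.

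## 1 Introduction

A common way to model a nonlinear system is to encode its initial state, advance the code by a linear system, and decode the result. If the linear system is stable, then every prediction converges, however inaccurate the learned maps are. Fan, Yi, Rye, Shi and Manchester [4] call this a *stable Koopman model* and show how to train it by unconstrained optimization.

A basic question about a model class is which systems it contains. The usual approach is to construct a *Koopman embedding*, that is, an encoder that maps trajectories of the system to trajectories of the linear system. The converse theorem of [4], following the continuous-time results of [16], concerns $C^1$ embeddings of contracting systems on compact sets, under invertibility and growth assumptions.

Much is known about such embeddings. Near a stable equilibrium with an invertible Jacobian, a smooth map is $C^1$ linearizable [7], and it is smoothly linearizable if there are no resonances [15]. These results extend to the basin of attraction [10, 12]. Resonances introduce logarithms, which limit the regularity of a linearization [8]. Smoothness can be restored by adjoining resonant monomials as observables [6], but their number is not bounded in terms of the state dimension. Linearizing embeddings of flows are characterized in [9], and topological constraints on autoencoders of dynamics are studied in [11].

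In this paper we start from the observation that the model class of [4] does not require an embedding. The encoder is applied only at time zero, and afterwards the latent state may leave its image. Prediction accuracy and Koopman invariance are therefore different requirements, and they are penalized separately in practice [14]. We ask what accuracy alone requires. The closest construction we know is the parameterization method [2], which solves $\psi\circ A=f\circ\psi$ for an immersion $\psi$ and in general replaces $A$ by a polynomial map at resonances. Here $A$ remains linear, and the decoder $\psi$ need not be injective.

The main contributions, all for $C^\infty$ systems and models, are as follows.

1. An exact model exists on $\mathbb R^n$ if and only if there is a globally attracting equilibrium with a Schur stable Jacobian. This includes systems with no $C^1$ Koopman embedding of any dimension.
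2. For diffeomorphisms with such an equilibrium, two extra states absorb all resonances, and for $n\ge3$ one extra state is not always enough. When the Jacobian at the equilibrium is diagonalizable with positive eigenvalues, we determine the least order of each system.
3. Without invertibility, the worst-case order on compact sets is exactly $n+k$, where $k$ is the number of nonzero eigenvalues of that Jacobian.

*Notation.* Smooth means $C^\infty$. We write $f'$ for the Jacobian, $f^t$ for the $t$-th iterate, and $\rho(\cdot)$ for the spectral radius. The $C^r$ norm on a compact set $K$ is $\|\cdot\|_{r,K}$. A sequence of smooth maps $e_t$ is *negligible* if $\|e_t\|_{r,K}=O(\delta^t)$ for all $r$, $K$ and $\delta>0$. The space $\mathcal F$ consists of the smooth functions $\mathbb R^n\to\mathbb C$, and $\mathcal I_m\subset\mathcal F$ of those whose derivatives of order less than $m$ vanish at $0$.

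## 2 Preliminaries

Consider the system

$$x_{t+1}=f(x_t),\tag{1}$$

with $f:\mathbb R^n\to\mathbb R^n$ smooth. Its Koopman operator acts on $\mathcal F$ by $\mathcal Kh=h\circ f$.

**Definition 1.** A *Koopman embedding* of dimension $N$ is a $C^1$ map $\phi:\mathbb R^n\to\mathbb R^N$ such that

- D1: $\phi\circ f=A\phi$ for a Schur stable matrix $A$;
- D2: $\phi'$ has full column rank.

**Definition 2** ([13]). The system is *contracting* if there are a metric $M$ with $a_1I\preceq M(x)\preceq a_2I$, $a_1>0$, and a constant $\beta\in(0,1)$ such that

$$f'(x)^\top M(f(x))f'(x)\preceq(1-\beta)M(x)\quad\text{for all }x.$$

For a contracting system, $(f^t)'$ decays exponentially and uniformly on $\mathbb R^n$. Applying Banach's theorem to an iterate gives the following weaker property.

**Assumption 1.** All trajectories converge to one fixed point $x_\star$, and $f'(x_\star)$ is Schur stable.

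Under this assumption we take $x_\star=0$ and fix $\gamma\in(\rho(f'(0)),1)$. The nonzero eigenvalues of $f'(0)$, with algebraic multiplicity, are denoted by $\lambda_1,\dots,\lambda_k$. We need a standard estimate.

**Lemma 1.** Under Assumption 1, every $h\in\mathcal I_m$ satisfies $\|h\circ f^t\|_{r,K}=O(\gamma^{mt})$ for all $r$ and $K$.

*Proof.* Choose a norm and an open ball about $0$ on which $\|f'\|\le\gamma_0<\gamma$. The ball is forward invariant, and by compactness it contains $f^T(K)$ for some $T$. Hence $f^t$ and $(f^t)'$ are $O(\gamma^t)$ on $K$.

Suppose the same holds for the derivatives of order less than $r$. By the chain rule, the supremum $a_t$ on $K$ of the $r$-th derivative of $f^t$ satisfies $a_{t+1}\le\gamma_0a_t+C\gamma^t$ for $t\ge T$. By induction, $\|f^t\|_{r,K}=O(\gamma^t)$ for all $r$. Taylor's formula gives $h=\sum_{|\alpha|=m}x^\alpha h_\alpha$ with smooth $h_\alpha$, and the product rule completes the proof. $\square$

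## 3 Motivations and Problem Set

We study the model class of [4], writing $\psi$ for the left inverse of the encoder.

> **M1. Stable Koopman model $(A,\phi,\psi)$ of order $N$:**
>
> $$z_0=\phi(x_0),\qquad z_{t+1}=Az_t,\qquad x_t=\psi(z_t),$$
>
> with $A\in\mathbb R^{N\times N}$ Schur stable, $\phi:\mathbb R^n\to\mathbb R^N$ and $\psi:\mathbb R^N\to\mathbb R^n$.

**Definition 3.** The model is *exact on* $\mathcal X\subset\mathbb R^n$ if

$$\psi(A^t\phi(x))=f^t(x)\qquad\text{for all }x\in\mathcal X,\ t=0,1,2,\dots\tag{2}$$

Unless stated otherwise, $\phi$ and $\psi$ are smooth everywhere. In particular, $\psi$ is smooth at the latent equilibrium $z=0$.

The case $t=0$ of (2) is the left-inverse condition. In terms of the losses in [4], condition (2) says that the simulation error in $x$ vanishes, whereas D1 says that the simulation error in $z$ vanishes.

Invariance can be impossible even for a scalar system. Let $f$ be contracting and equal to $x^2$ near $0$. Then D1 gives $\phi(0)=0$ and $A^t\phi(x)=\phi(x^{2^t})$ for small $x$. This linear trajectory decays faster than every exponential, so it vanishes for $t\ge N$. That contradicts the local injectivity implied by D2.

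We therefore consider two problems.

- P1 (Existence): Which systems have an exact model?
- P2 (Order): How many latent states does an exact model need?

They are treated in Sections 4 and 5, respectively.

## 4 Constructing Exact Stable Koopman Models

We first describe the trajectories by a polynomial normal form and a negligible remainder. We then generate the normal form from a linear system and build the remainder into the decoder.

### 4.1 Normal form with a negligible remainder

For invertible maps, the next result is the global form of the Poincaré–Dulac–Sternberg normal form [3, 15]. The series used in its proof is classical; see also [10]. We give the argument because $f'(0)$ may be singular.

**Proposition 1.** Under Assumption 1, there are a real matrix $\Lambda$, diagonalizable over $\mathbb C$ with eigenvalues $\lambda_1,\dots,\lambda_k$, a polynomial map $U:\mathbb R\times\mathbb R^k\to\mathbb R^k$, and smooth maps $\pi:\mathbb R^n\to\mathbb R^k$ and $\sigma:\mathbb R^k\to\mathbb R^n$ with the following properties.

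- N1: $U$ is a flow, that is, $U(0,y)=y$ and $U(t,U(u,y))=U(t+u,y)$. Moreover, $U(t,0)=0$ and $U(t,\Lambda y)=\Lambda U(t,y)$.
- N2: $\pi(0)=0$, $\pi'(0)$ has rank $k$, and $\pi\circ f=g\circ\pi$, where $g:=\Lambda U(1,\cdot)$.
- N3: The sequence $e_t:=f^t-\sigma\circ g^t\circ\pi$ is negligible.

If $f$ is analytic, so is $\pi$. If $f$ is a diffeomorphism of $\mathbb R^n$, so is $\pi$.

*Proof.* For $\mu\ne0$, let $\mathcal F_\mu$ be the space of functions in $\mathcal F$ annihilated by a power of $\mathcal K-\mu$. Equivalently, $h\in\mathcal F_\mu$ if $\mu^{-t}h\circ f^t$ is a polynomial in $t$ with coefficients in $\mathcal F$. Hence $\mathcal F_\mu\mathcal F_\nu\subset\mathcal F_{\mu\nu}$.

Take $m\ge2$ with $\gamma^m<|\mu|$. By Lemma 1, $\mathcal K-\mu$ is invertible on $\mathcal I_m$, with inverse

$$\mathcal R_\mu h=-\sum_{t\ge0}\mu^{-t-1}h\circ f^t.\tag{3}$$

It follows that $\mathcal F_\mu$ projects bijectively onto the generalized $\mu$-eigenspace of $\mathcal K$ on $\mathcal F/\mathcal I_m$. Indeed, $\mathcal F_\mu\cap\mathcal I_m=0$, and if a polynomial $h_0$ satisfies $h_1:=(\mathcal K-\mu)^jh_0\in\mathcal I_m$, then $h_0-\mathcal R_\mu^jh_1\in\mathcal F_\mu$.

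We can therefore choose $\pi_i\in\mathcal F_{\lambda_i}$, $1\le i\le k$, vanishing at $0$, whose differentials at $0$ are independent generalized left eigenvectors of $f'(0)$.

For any $m$, the operator $\mathcal K$ on $\mathcal F/\mathcal I_m$ is block triangular with respect to degree. Its nonzero eigenvalues, with multiplicity, are the products $\lambda^\alpha$ with $\alpha\in\mathbb N^k$ and $|\alpha|<m$. The corresponding monomials $\pi^\alpha\in\mathcal F_{\lambda^\alpha}$ are independent modulo $\mathcal I_m$. Counting dimensions shows that they span the sum of the generalized eigenspaces with nonzero eigenvalues, and that

$$\mathcal F_\mu=\operatorname{span}\{\pi^\alpha:\lambda^\alpha=\mu\}.\tag{4}$$

Choose the $\pi_i$ real or in conjugate pairs. After taking real and imaginary parts, $\pi$ has values in $\mathbb R^k$, and $\operatorname{diag}(\lambda_i)$ becomes a real matrix $\Lambda$. The finite expansions

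$$\lambda_i^{-t}\pi_i\circ f^t=\sum_j\binom tj(\mathcal K/\lambda_i-1)^j\pi_i$$

and (4) give $\pi\circ f^t=\Lambda^tU(t,\pi)$. Here $U$ is polynomial, vanishes at $y=0$, and commutes with $\Lambda$. The image of $\pi$ contains a neighborhood of $0$, so $U$ is real and the flow identities hold for nonnegative integer times. Being polynomial, they hold for all real times. This proves N1 and N2.

For each $m$, decompose the coordinate functions in $\mathcal F/\mathcal I_m$ according to the nonzero and zero eigenvalues of $\mathcal K$. This gives a unique real polynomial map $\sigma_m$ of degree less than $m$ such that a power of $\mathcal K$ sends the components of $\mathrm{id}-\sigma_m\circ\pi$ into $\mathcal I_m$. By uniqueness, $\sigma_m$ is the truncation of $\sigma_{m+1}$. Borel's lemma provides a smooth $\sigma$ with these Taylor polynomials.

Now $e_t=(\mathrm{id}-\sigma\circ\pi)\circ f^t$. For every $m$, some $e_j$ has its components in $\mathcal I_m$, and $e_t=e_j\circ f^{t-j}$ for $t\ge j$. Lemma 1 gives N3.

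Finally, $g$ is a polynomial automorphism by N1, and

$$\pi=g^{-t}\circ\pi\circ f^t.\tag{5}$$

If $f$ is analytic, the series (3) used to define $\pi$ converge uniformly on a complex ball about $0$. Thus $\pi$ is analytic near $0$, and everywhere by (5).

If $f$ is a diffeomorphism, then $k=n$ and $\pi$ is a diffeomorphism near $0$. Taking $t$ large in (5) shows that $\pi$ is injective and everywhere nonsingular. It is surjective because $g^t(y)=\Lambda^tU(t,y)\to0$ for every $y$ and $f$ is surjective. $\square$

### 4.2 A linear system that generates the normal form

Resonances enter $g^t=\Lambda^tU(t,\cdot)$ only through powers of $t$. A single Jordan block of size two can supply all of them.

**Proposition 2.** Let $d\ge1$ bound the degree of $U$ in $t$, and choose $\epsilon\in(0,1)$ with $\epsilon^d>\gamma$. On $\mathbb R^k\times\mathbb R\times\mathbb R$, define

$$A_0(w,s,\tau)=\big(\epsilon^{-d}\Lambda w,\ \epsilon s,\ \epsilon(\tau+s)\big),\qquad p(w,s,\tau)=U(\tau/s,\ s^dw).\tag{6}$$

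Then $A_0$ is invertible and Schur stable, $p$ is a polynomial map, and $p\circ A_0=g\circ p$.

*Proof.* The eigenvalues of $A_0$ are $\epsilon$ and $\epsilon^{-d}\lambda_i$. Every monomial $t^jy^\alpha$ of $U$ has $j\le d$ and $|\alpha|\ge1$. It contributes $\tau^js^{d|\alpha|-j}w^\alpha$ to $p$, so $p$ is polynomial. For $s\ne0$, N1 gives

$$p(A_0(w,s,\tau))=U(\tau/s+1,\Lambda s^dw)=\Lambda U(1,p(w,s,\tau)),$$

and the identity extends to $s=0$ by continuity. $\square$

Treating an exponential and its product with time as separate variables goes back to the classical expansions at resonant singular points; see [3]. The quotient $\tau/s$ is a slice in the sense of locally nilpotent derivations [5]. The factor $s^d$ in (6) removes its pole while keeping $A_0$ stable.

### 4.3 Existence criterion for exact models

**Theorem 1.** The system (1) has an exact model on $\mathbb R^n$ if and only if Assumption 1 holds. In that case it has exact models of

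- (a) order $n+2$ on $\mathbb R^n$, if $f$ is a diffeomorphism of $\mathbb R^n$;
- (b) order $n+k$ on any compact set $\mathcal X$;
- (c) order $n+2$ on some neighborhood of the equilibrium;
- (d) order $n+k+1$ on $\mathbb R^n$.

In (a), the identity $\psi\circ A=f\circ\psi$ holds on all of $\mathbb R^{n+2}$, and the model is analytic if $f$ is analytic.

*Proof.* ($\Rightarrow$) By (2), every trajectory converges to $x_\star:=\psi(0)$, which is therefore a fixed point. Differentiating (2) gives

$$f'(x_\star)^t=\psi'(A^t\phi(x_\star))\,A^t\,\phi'(x_\star)\to0.$$

Hence $f'(x_\star)$ is Schur stable.

($\Leftarrow$) For (a), take

$$A=A_0,\qquad\phi(x)=(\pi(x),1,0),\qquad\psi=\pi^{-1}\circ p.$$

Propositions 1 and 2 give $\psi\circ\phi=\mathrm{id}$ and $\psi\circ A=f\circ\psi$, which imply (2). They also give the analyticity statement.

For the other cases, use latent coordinates $z=(w,s,\tau,\zeta)$ and the matrix $A=A_0\oplus\epsilon I$. Regard $p$ as a function of $z$. We will choose a smooth encoder $\phi$, a smooth cutoff $\chi$ supported in $\{\epsilon<s<1\}$, and a map $G$ smooth near the support of $\chi$, such that

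$$p\circ\phi=\pi,\qquad G\circ\phi=\mathrm{id},\qquad\chi\circ\phi=1\tag{7}$$

on the set in question. The decoder is

$$\psi=\sigma\circ p+\sum_{j\ge0}\big(\chi\cdot(e_j\circ G)\big)\circ A^{-j}.\tag{8}$$

The $j$-th summand is supported in $\{\epsilon^{j+1}<s<\epsilon^j\}$. At $A^t\phi(x)$, only the summand $j=t$ can therefore be nonzero, and

$$\psi(A^t\phi(x))=\sigma(g^t(\pi(x)))+e_t(x)=f^t(x).$$

Fix $a>\max\{1,\|A^{-1}\|\}$. If $\chi$ has compact support, the $C^r$ norm of the $j$-th summand is at most $C_ra^{rj}\|e_j\|_{r,K}$, where $K=G(\operatorname{supp}\chi)$. By N3, these bounds are summable for every $r$, so $\psi$ is smooth.

For (b) with $n\ge2$, let $\vartheta_0:\mathbb R\to(\epsilon,1)$ be a diffeomorphism. With $s=\vartheta_0(x_1)$, put

$$\phi(x)=\big(s^{-d}U(-x_2,\pi(x)),\ s,\ sx_2,\ x_3,\dots,x_n\big),\qquad G(z)=\big(\vartheta_0^{-1}(s),\ \tau/s,\ \zeta\big).$$

Let $\chi$ have compact support and equal $1$ on $\phi(\mathcal X)$. Then (7) follows from N1, and the order is $n+k$. If $n=1$, then (4) gives $U(t,y)=y$, and the same formulas apply with $\tau$ and $x_2$ omitted.

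For (c), fix $s_0\in(\epsilon,1)$. Choose a linear map $L:\mathbb R^n\to\mathbb R^{n-k}$ such that $(\pi,L)$ is a diffeomorphism near $0$. Take

$$\phi(x)=(s_0^{-d}\pi(x),\ s_0,\ 0,\ Lx),\qquad G(z)=(\pi,L)^{-1}(s_0^dw,\zeta),$$

and let $\chi$ be a cutoff with small support that equals $1$ near $\phi(0)$.

For (d), use N3 to choose positive integers $T_1<T_2<\cdots$ such that

$$\|e_j\|_{i,[-i,i]^n}\le i^{-j}\qquad\text{for }j\ge T_i.$$

Define

$$\vartheta(u)=\frac12\sum_{i\ge1}\tanh\!\big(2^{-i}a^{-T_i}u\big).$$

This is a diffeomorphism of $\mathbb R$, and each of its derivatives of positive order is bounded. If $T_i\le j<T_{i+1}$ and $|u|\le a^j$, then $|\vartheta(u)|\le(i+1)/2\le i$.

Apply $\vartheta$ componentwise, set $\xi=\vartheta^{-1}(x)$, and take

$$\phi(x)=\big(s_0^{-d}U(-\xi_1,\pi(x)),\ s_0,\ s_0\xi_1,\ \xi_2,\dots,\xi_n\big),\qquad G(z)=\vartheta(\tau/s_0,\zeta).$$

Let $\chi$ be a function of $s$ alone, compactly supported in $(\epsilon,1)$, with $\chi(s_0)=1$. Then (7) holds on $\mathbb R^n$.

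It remains to check smoothness. On a fixed compact set of latent states, $|A^{-j}z|\le s_0a^j$ for all large $j$. Thus $G(A^{-j}z)\in[-i,i]^n$, where $i=i(j)$ is defined by $T_i\le j<T_{i+1}$. Once $i\ge r$, the $j$-th summand of (8) has $C^r$ norm at most $C_ra^{rj}i^{-j}$ on that set. Since $i(j)\to\infty$, the series converges in $C^r$ for every $r$. $\square$

**Remark 1.** In case (a), every latent trajectory decodes to a true trajectory, wherever it starts. An error in the encoder therefore only changes the initial condition of the predicted trajectory.

**Remark 2.** The encoders above satisfy $\phi(0)\ne0$, and this cannot be avoided in general. Let $f(x)=x^2$ near $0$, and suppose that a model with $\phi(0)=0$ is exact near $0$. For $t\ge N$, each Taylor coefficient of $x\mapsto\psi(A^t\phi(x))$ is a finite linear combination of terms $t^j\mu^t$ with $\mu\ne0$. If such a sequence is eventually zero, it is zero for all $t\ge N$. By (2), however, the coefficient of $x^{2^N}$ is $1$ at $t=N$ and $0$ afterwards.

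## 5 Minimal Model Order

### 5.1 Polynomial part of a decoder

The lower bounds rest on the fact that each exponential mode of a prediction is produced by a fixed polynomial.

Given a Schur stable $A$, let $Z=\operatorname{im}A^N$, and let $\Pi$ be the projection onto $Z$ along $\ker A^N$. The multiplicative Jordan decomposition gives $A|_Z=Se^J$, where $S$ and $J$ are real and commute, $S$ is diagonalizable over $\mathbb C$, and $J$ is nilpotent. Let $E$ act by $\log|\nu|$ on the $\nu$-eigenspace of $S$. Then $E$ is real and invertible, and it commutes with $J$.

**Lemma 2.** Let $\lambda\in(0,1)$, and let $h$ be a real $C^m$ function near $0\in\mathbb R^N$, where $\rho(A)^m<\lambda$. There is a real polynomial $q$ on $Z$, satisfying $q(e^{\theta E}z)=\lambda^\theta q(z)$ for all real $\theta$, with the following property. If $z\in\mathbb R^N$ and $h(A^tz)=\lambda^tc(t)$ for a polynomial $c$ and all large integers $t$, then

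$$q(e^{tJ}\Pi z)=c(t)\qquad\text{for all }t\in\mathbb R.$$

*Proof.* Using eigencoordinates of $S$, write the Taylor polynomial of $h|_Z$ of degree less than $m$ as a finite sum $\sum_\mu q_\mu$, with $q_\mu\circ S=\mu q_\mu$. Put $q=q_\lambda$, which is real and has the stated homogeneity. Taylor's formula gives

$$\sum_\mu\mu^tq_\mu(e^{tJ}\Pi z)-\lambda^tc(t)=o(\lambda^t).$$

Suppose the polynomial multiplying $\lambda^t$ on the left were nonzero. A suitable product of the difference operators $(u_t)\mapsto(u_{t+1}-\mu u_t)$ would turn the left side into a nonzero constant times $\lambda^t$. The right side would remain $o(\lambda^t)$, which is a contradiction. $\square$

### 5.2 Non-invertible systems

**Theorem 2.** For all $0\le k\le n$, there is a smooth contracting system whose Jacobian at the equilibrium has $k$ nonzero eigenvalues, and for which every exact model on the closed unit ball has order at least $n+k$.

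*Proof.* By (2), the encoder is an immersion in the open unit ball. This settles $k=0$, with $f=0$. Let $k\ge1$, and let $\bar x$ denote the first $k$ coordinates of $x$.

Choose a cutoff $\chi_0$ supported in $\{|x|<1/2\}$ and equal to $1$ on $\{|x|\le1/4\}$. For $j\ge1$, choose cutoffs $\chi_j$ with disjoint supports in $\{1/2<|x|<1\}$, each equal to $1$ on an open ball $\mathcal B_j$.

Let $\omega_j$ run through a countable dense subset of the unit sphere of $\mathbb R^k$, taking each value infinitely often. Put $y_j=\eta_j\omega_j$, where $\eta_j>0$ and $\eta_j\|\chi_j\|_{C^j}\le2^{-j-1}$. A polynomial vanishing at all the $y_j$ vanishes on a dense set of lines through $0$, so it is zero.

The map

$$f(x)=\lambda\Big(\chi_0(x)\bar x+\sum_{j\ge1}\chi_j(x)y_j,\ \ 0\Big)\in\mathbb R^k\times\mathbb R^{n-k}$$

is smooth, and $\|f'\|\le1/2$ for small $\lambda>0$. Moreover, $f'(0)=\lambda I_k\oplus0$, and $f^t(x)=(\lambda^ty_j,0)$ for $x\in\mathcal B_j$ and $t\ge1$.

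Given an exact model, apply Lemma 2 to the first $k$ components of $\psi$ and compose with $\Pi$. This gives one polynomial map $q:\mathbb R^N\to\mathbb R^k$ such that $q\circ\phi=y_j$ on $\mathcal B_j$ for every $j$.

By the semialgebraic Sard theorem [1, Thm. 9.6.2], the critical values of $q$ form a semialgebraic set of dimension less than $k$. They therefore lie in the zero set of a nonzero polynomial, and some $y_j$ is a regular value. Its fiber is a manifold of dimension $N-k$, into which $\phi$ immerses $\mathcal B_j$. Hence $N-k\ge n$. $\square$

### 5.3 Order criterion for diffeomorphisms

Let $f$ be a diffeomorphism of $\mathbb R^n$ satisfying Assumption 1, with $f'(0)$ diagonalizable and all its eigenvalues positive. In Proposition 1 we then have $\Lambda=\operatorname{diag}(\lambda_i)$. The rows of $\pi'(0)$ are left eigenvectors, so $\partial_yU(t,0)=I$. Define the polynomial vector field

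$$R(y):=\partial_tU(0,y).$$

It vanishes to second order at $0$. Its $i$-th component contains only *resonant* monomials, namely those $y^\alpha$ with $\lambda^\alpha=\lambda_i$. Consider the following condition.

- C1: $R=\kappa X$ for a polynomial $\kappa$ with $\kappa(0)=0$ and a polynomial vector field $X$, such that $\kappa'(0)\ne0$ or $X(0)\ne0$.

**Theorem 3.** Let $f$ be as above, and let $\mathcal X\subset\mathbb R^n$ be any neighborhood of $0$. The least order of an exact model on $\mathcal X$ is

$$\begin{cases}n,&\text{if }R=0,\\ n+1,&\text{if }R\ne0\text{ and C1 holds},\\ n+2,&\text{otherwise.}\end{cases}$$

*Proof.* Since $\pi$ is a diffeomorphism, we may replace $f$ by $g$. The order is at least $n$, and at most $n+2$ by Theorem 1. If $R=0$, then $g$ is linear. Assume from now on that $R\ne0$.

We first make an observation about factorizations. Give $y_i$ the weight $-\log\lambda_i>0$, and give $\partial/\partial y_i$ the opposite weight. Then $R$ is homogeneous of weight zero. Suppose that C1 holds with $\kappa$ and $X$ merely smooth near $0$. The parts of least weight of their Taylor series are polynomials $\kappa_0$ and $X_0$, and $R=\kappa_0X_0$.

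The orders of vanishing of $\kappa_0$ and $X_0$ at $0$ are at least those of $\kappa$ and $X$. Both pairs of orders add up to the order of $R$, so they are equal. Thus C1 holds with weighted homogeneous polynomial factors.

($\Rightarrow$) Suppose that there is an exact model of order $N\le n+1$. We show that $N=n+1$ and that C1 holds. Put $\varphi=\Pi\phi$. Applying Lemma 2 to each component of $\psi$ gives a polynomial map $q:Z\to\mathbb R^n$ such that

$$q(e^{tJ}\varphi(y))=U(t,y),\qquad q(e^{\theta E}z)=\Lambda^\theta q(z)\tag{9}$$

for $y$ near $0$ and all real $t,\theta$. Let

$$z_\star=\varphi(0),\qquad P=q'(z_\star),\qquad Q=\varphi'(0).$$

Then $PQ=I$, so $\dim Z\ge n$ and $\dim\ker P\le1$.

By (9), $q$ vanishes along both curves $e^{tJ}z_\star$ and $e^{\theta E}z_\star$. Hence $Jz_\star$ and $Ez_\star$ lie in $\ker P$. If $Jz_\star\ne0$, these two vectors are nonzero and parallel. Then $E^{-1}J$ has a nonzero eigenvalue, although it is nilpotent. Therefore $Jz_\star=0$.

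Differentiating the first identity of (9) at $y=0$ now gives $Pe^{tJ}Q=I$, and so

$$PJQ=PJ^2Q=0.\tag{10}$$

Differentiating the same identity at $t=0$ gives

$$R(y)=q'(\varphi(y))\,J\varphi(y).\tag{11}$$

Thus $J\ne0$. By (10), this excludes $\dim Z=n$, so $N=\dim Z=n+1$.

In the splitting $Z=\operatorname{im}Q\oplus\ker P$, equation (10) and $\operatorname{tr}J=0$ give

$$J=\begin{bmatrix}0&b\\c^\top&0\end{bmatrix},\qquad bc^\top=0.$$

Exactly one of $b$ and $c$ is nonzero. Hence $J=v\ell$ for a vector $v$ and a linear form $\ell$, with $\ell Q\ne0$ or $Pv\ne0$. By (11), $R=\kappa X$, where

$$\kappa(y)=\ell\varphi(y),\qquad X(y)=q'(\varphi(y))v.$$

These factors satisfy $\kappa(0)=\ell z_\star=0$, $\kappa'(0)=\ell Q$ and $X(0)=Pv$. By the observation above, C1 holds.

($\Leftarrow$) Suppose that C1 holds, and take the factors homogeneous. Then $\kappa\circ\Lambda=\mu\kappa$ for some $\mu\in(0,1)$, and $\Lambda X(y)=\mu X(\Lambda y)$.

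We use a standard degree argument [5], regarding vector fields as derivations. For a nonzero polynomial $h$, let $\deg_Uh\ge0$ be the degree in $t$ of $h(U(t,y))$. This degree is additive on products, and $\deg_U(Rh)=\deg_Uh-1$ whenever $Rh\ne0$. Therefore

$$\deg_U(Xh)=\deg_Uh-1-\deg_U\kappa\qquad\text{whenever }Xh\ne0.$$

It follows that $X\kappa=0$ and that every polynomial is annihilated by a power of $X$. The flow $V$ of $X$ is thus polynomial, and

$$U(t,y)=V(t\kappa(y),y),\qquad\Lambda V(\tau,y)=V(\mu\tau,\Lambda y).\tag{12}$$

Suppose first that $\partial_j\kappa(0)\ne0$. By homogeneity, $\mu=\lambda_j$, and $\kappa$ is a nonzero multiple of $y_j$ plus a polynomial in the other variables. After a polynomial change of coordinates commuting with $\Lambda$, we may assume that $\kappa=y_j$. By (12), the model

$$\phi(y)=(y,0),\qquad A(w,\xi)=(\Lambda w,\ \mu(\xi+w_j)),\qquad\psi(w,\xi)=V(\xi,w)$$

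is exact and has order $n+1$.

Suppose instead that $X_j(0)\ne0$. By homogeneity, $X_j$ is constant, and we rescale the factors so that $X_j=1$. Then $\tilde y:=V(-y_j,y)$ lies in the $\Lambda$-invariant hyperplane $H=\{y_j=0\}$. By (12),

$$g^t(y)=V\big(\mu^t(y_j+t\kappa(y)),\ \Lambda^t\tilde y\big).$$

An exact model on the latent space $H\times\mathbb R^2$, of dimension $n+1$, is therefore

$$\phi(y)=(\tilde y,\ y_j,\ \kappa(y)),\qquad A(w,\xi,\eta)=(\Lambda w,\ \mu(\xi+\eta),\ \mu\eta),\qquad\psi(w,\xi,\eta)=V(\xi,w).\quad\square$$

**Corollary 1.** For every $n\ge3$, the analytic contracting diffeomorphism

$$f(x)=\Big(\frac{x_1}2,\ \frac{x_2+\sin^2x_1}4,\ \frac{x_3+\sin^2x_2}{16},\ \frac{x_4}2,\dots,\frac{x_n}2\Big)$$

has no exact model of order less than $n+2$ on any neighborhood of $0$.

*Proof.* The map is a triangular diffeomorphism with $\|f'\|\le3/4$. Choose $\pi'(0)=I$, and use the subscript $[2]$ for quadratic parts. From $\pi\circ f=g\circ\pi$ we obtain

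$$\Lambda R_{[2]}-f_{[2]}=\pi_{[2]}\circ\Lambda-\Lambda\pi_{[2]}.$$

The left side contains only resonant monomials, and the right side contains none. Both sides vanish, so $R_{[2]}=(0,y_1^2,y_2^2,0,\dots,0)$. If C1 held, the lowest-degree part of $\kappa$ would be a nonconstant common factor of $y_1^2$ and $y_2^2$. Hence C1 fails, and Theorem 3 applies. $\square$

**Remark 3.** By Lemma 2, the lower bounds remain valid for $C^r$ decoders provided that $\rho(A)^r<\min_i\lambda_i$. Some such restriction is necessary. Given a finite $r$ and a compact set, take $A=\epsilon I_n$ with $\gamma<\epsilon^r<1$, and $\phi(x)=(\vartheta_0(x_1),x_2,\dots,x_n)$. Use (8) with $s=z_1$, $G=\phi^{-1}$ and $e_j=f^j$, and without its first term. By Lemma 1, this gives an exact model of order $n$ with a $C^r$ decoder, which simply stores each iterate of $f$ in a separate region.

## 6 Examples

### 6.1 Exact models versus embeddings

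For $\lambda\in(0,1)$ and an integer $m\ge2$, consider the diffeomorphism

$$f(x)=\big(\lambda x_1,\ \lambda^2(x_2+x_1^2),\ \lambda^{2m}(x_3+x_2^m)\big).$$

It satisfies Assumption 1, with $\pi=\mathrm{id}$ and, for positive integers $t$,

$$U(t,x)=\Big(x_1,\ \ x_2+tx_1^2,\ \ x_3+\sum_{j=0}^{t-1}(x_2+jx_1^2)^m\Big).$$

The components $R_2=x_1^2$ and $R_3\equiv x_2^m\pmod{x_1}$ are coprime. By Theorem 3, the least order of an exact model is $5$ for every $m$.

In contrast, every smooth Koopman embedding has dimension at least $m+2$. The span of its components is invariant, and $\mathcal K$ is injective on it, so this span is the sum of its intersections with the spaces $\mathcal F_\mu$. By D2 and (4), it contains a function

$$h=x_3+\sum_{i=0}^mc_ix_1^{2m-2i}x_2^i.$$

The polynomial $h(U(t,x))$ has degree $m+1$ in $t$. Hence $h$ generates a Jordan chain of length $m+2$.

For $m=2$ and $\lambda=1/4$, formula (6) is already polynomial with $d=1$. Taking $\epsilon=1/2$ gives the exact model

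$$\phi(x)=(x,1,0),\qquad A=\operatorname{diag}\Big(\frac12,\frac18,\frac1{128}\Big)\oplus\frac12\begin{bmatrix}1&0\\1&1\end{bmatrix},$$

$$\psi(w,s,\tau)=s\begin{bmatrix}w_1\\ w_2+\tau w_1^2\\ w_3+\tau w_2^2+\tau(\tau-s)w_1^2w_2+\frac16\tau(\tau-s)(2\tau-s)w_1^4\end{bmatrix}.$$

### 6.2 Two resonances with one extra state

For $\lambda\in(0,1)$ and

$$f(x)=\big(\lambda x_1,\ \lambda^2(x_2+x_1^2),\ \lambda^3(x_3+x_1x_2)\big),$$

one finds $R=x_1\,(0,\ x_1,\ x_2-x_1^2/2)$. Condition C1 holds with $\kappa=x_1$, so the least order is $4$. This system and the preceding one both have two resonant terms. Their least orders differ because only here do the components of $R$ have a common factor.

## 7 Conclusion

Smooth stable Koopman models reproduce exactly those smooth systems that have a globally attracting equilibrium with a Schur stable Jacobian. Once invariance of the encoder is dropped, the required order is bounded in terms of the state dimension alone. The worst-case order is $n+2$ for diffeomorphisms with $n\ge3$, and $2n$ for general maps on compact sets.

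These results concern existence and give no bounds on conditioning or on the difficulty of training. The constructed latent systems also decay more slowly than the systems they reproduce. For non-invertible maps on all of $\mathbb R^n$, we have shown only that the worst-case order is $n+k$ or $n+k+1$.
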